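\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Nonparametric Identification of Nonnegative Second-Order
Jump-Diffusion Models at Any Sampling Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a nonnegative jump-diffusion of which only the time
integral is observed. We prove that the law of the integral on any
unbounded set of times, however sparse, determines the drift, the
diffusion coefficient and the whole state-dependent jump kernel. The
jumps have finite variation. Neither reversibility nor stationarity nor
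a parametric form is assumed. The corresponding statement for direct
observations is false: for every sampling interval, the same class
contains different models with identical transition probabilities over
that interval. Integration therefore removes aliasing. For stationary
data we obtain a strongly consistent estimator of all three
characteristics at an arbitrary fixed sampling interval. The proof shows
that strong linear killing makes a sufficiently large part of the
spectrum of the generator real.
\end{abstract}

\section{Introduction}

Many quantities in economics and finance are recorded only after they
have accumulated over time. Integrated variance and accrued interest are
examples in which the underlying rate is bounded below and subject to
sudden shocks. A standard description is the second-order jump-diffusion
model
\begin{equation}\label{model}
\left\{
\begin{array}{l}
dY_t=X_t\,dt,\qquad Y_0=0,\\
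dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+\int c(X_{t-},\xi)\,\mathcal N(dt,d\xi),
\end{array}\right.
\end{equation}
where $W$ is a Brownian motion and $\mathcal N$ is a compensated Poisson
random measure. The data are $Y_\Delta,Y_{2\Delta},\dots$, and $X$ is
never observed.

For the model without jumps, Ditlevsen and S{\o}rensen \cite{ds} and
Gloter \cite{gl} developed parametric methods. Nicolau \cite{ni}, Comte,
Genon-Catalot and Rozenholc \cite{cgr} and Ji and Zhu \cite{jz} studied
nonparametric estimators. For model (\ref{model}), Song and Wang
\cite{sw} proposed local linear estimators of $\mu$ and of the second
infinitesimal moment $M$, using Gamma kernels suited to nonnegative
variables. All these nonparametric methods replace $X$ by a difference
quotient of $Y$, and so require $\Delta\to0$. Song and Wang give the
unknown conditional law of $Y$ as the reason for this replacement. They
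also leave the separation of the diffusion from the jumps to future
work. This raises a basic question: when $\Delta$ is fixed, do the data
determine the model at all?

Even direct observation of $X$ may fail to do so, because different
generators can have the same exponential. This is the aliasing problem
of Phillips \cite{ph} and Hansen and Sargent \cite{hsa}; Speakman
\cite{sp} gave an example for finite Markov chains. Hansen and
Scheinkman \cite{hs} showed that reversibility excludes aliasing, since
it makes the spectrum real. The low-frequency theories of Gobet,
Hoffmann and Rei{\ss} \cite{ghr} and Nickl \cite{nk} concern reversible
diffusions. Jumps generally destroy reversibility, and integration
destroys the Markov property of the data as well. On the other hand,
Palm and Nijman \cite{pn} noticed that temporal aggregation can remove a
sign ambiguity in linear autoregressions. Mlikota \cite{ml} recently
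conjectured, and proved in special cases, that aggregated
autoregressions are point identified. We know of no such result for
nonlinear, nonreversible models with unknown jump kernel.

This paper answers the question for nonnegative processes. Theorem
\ref{thm1} shows that the integrated observations identify the whole
model, for every $\Delta$ and even for every unbounded set of sampling
times. Theorem \ref{thm2} gives a consistent estimator. Theorem
\ref{thm3} shows that direct observations do not identify the model in
the same class.

The idea is as follows. If $L$ is the generator of $X$, the Laplace
transform of $Y_t$ at $u$ is governed by $L-ux$. We prove that for each
$K$ and all large $u$, the spectrum of $L-ux$ within distance $Ku$ of
the imaginary axis is real. Real exponentials cannot be aliased. Hence
two models that agree at the sampling times have Laplace transforms that
differ, at other times $t$, by roughly $e^{-Kut/8}$ at most. Since $K$ is
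arbitrary and a nonzero Laplace transform cannot decay faster than every
exponential, they agree exactly.

Two ingredients have precedents. The principle that well separated
eigenvalues stay real under perturbations with an antilinear symmetry is
familiar from $\mathcal{PT}$-symmetric operators; see Caliceti, Graffi
and Sj\"ostrand \cite{cgs} and, for a semiclassical single well,
Boussekkine and Mecherout \cite{bm}. Our perturbation is nonlocal and
may be unbounded, so we argue directly, with an energy function of
Sonin's type (Szeg\H{o} \cite{sz}, Section 7.31).

Section 2 states the assumptions and defines the estimator. Section 3
contains the main results and Section 4 the aliased example. Section 5
concludes, and all proofs are in Section 6.

\section{Minimum Distance Estimator and Assumptions}

The state space is $[0,\infty)$. Let $\nu(x,dy)$ be the rate of jumps
from $x$ to $y\neq x$, that is, the image of the L\'evy measure under
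$\xi\mapsto x+c(x,\xi)$. Put $a=\sigma^2/2$ and
$b(x)=\mu(x)-\int(y-x)\nu(x,dy)$. The generator is $L=L_0+J$, where
\[
L_0f=af''+bf',\qquad Jf(x)=\int\big(f(y)-f(x)\big)\,\nu(x,dy).
\]

\begin{ass}\label{a1}
The function $a$ is locally Lipschitz on $[0,\infty)$ and positive on
$(0,\infty)$, and $b$ is continuous. The measure
$\bar\nu(x,dy)=(|y-x|\wedge1)\nu(x,dy)$ on $[0,\infty)$ is finite and
weakly continuous in $x$.
\end{ass}

\begin{remark}
The condition on $\nu$ holds if $c$ is continuous in $x$ and
$\sup_{x\le k}|c(x,\xi)|$ is integrable against the L\'evy measure for
each $k$. The jumps may have infinite activity and either sign, and they
need not have a density.
\end{remark}

\begin{ass}\label{a2}
One of the following holds.

(A) $a(0)>0$ and $X$ is instantaneously reflected at $0$.

(B) $a(0)=0$, and there are $\delta\in(0,1]$, $c_0>0$,
$\gamma\in[\frac12,1)$ and $\gamma_1\in[0,1-\gamma)$ such that on
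$[0,\delta]$
\[
a(x)\ge c_0x^{2\gamma},\quad b\ge c_0,\quad 2b\ge a'\ \text{a.e.},\quad
\int(|y-x|\wedge1)^{\gamma_1}\nu(x,dy)\le c_0^{-1}.
\]
Moreover, no downward jump lands below $\delta$:
$\nu(x,[0,x\wedge\delta))=0$ for all $x$.
\end{ass}

\begin{remark}
Case (A) puts no further restriction on the jumps. Case (B) covers
square-root variance processes with jumps, such as those of Duffie, Pan
and Singleton \cite{dps}. For $\sigma(x)=\sigma_0\sqrt x$ it suffices
that $4b(0)>\sigma_0^2$, which is weaker than Feller's condition. Case
(B) also covers $\sigma(x)=\sigma_0x^\gamma$ with $\frac12<\gamma<1$ and
$b(0)>0$.
\end{remark}

\begin{ass}\label{a3}
For some $C_0$, we have $b(x)^++\int(y-x)^+\nu(x,dy)\le C_0(1+x)$, and
the initial law $\pi_0$ has mean at most $C_0$.
\end{ass}

Let $\mathcal C$ be the set of bounded $C^2$ functions on $[0,\infty)$,
with $f'(0)=0$ in case (A). A \emph{model} is a quadruple
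$\theta=(a,b,\nu,\pi_0)$ that satisfies Assumptions
\ref{a1}--\ref{a3} and for which (\ref{model}) has a Markov solution.
Precisely, there is a c\`adl\`ag Markov family $(P_x)_{x\ge0}$ under
which $f(X_t)-\int_0^tLf(X_r)dr$ is a local martingale for every
$f\in\mathcal C$. By Lemma \ref{l1}, this family is determined by
$(a,b,\nu)$.

For $t,u\in(0,\infty)^4$, put $s_0=0$, $s_l=t_1+\dots+t_l$ and
\begin{equation}\label{psi}
\Psi_\theta(t,u)=E_\theta\exp\Big(-\sum_{l=1}^4u_l(Y_{s_l}-Y_{s_{l-1}})\Big).
\end{equation}
Fix $\Delta>0$. Let $\mathbb N=\{1,2,\dots\}$ and write $|j|$ for the sum
of the coordinates of $j\in\mathbb N^4$. For $t=j\Delta$, the empirical
version of (\ref{psi}) is
\[
\hat\Psi_n(t,u)=\frac1n\sum_{0\le i\le n-|j|}
\exp\Big(-\sum_{l=1}^4u_l(Y_{i\Delta+s_l}-Y_{i\Delta+s_{l-1}})\Big).
\]
Given a set $\Theta$ of models, the estimator $\hat\theta_n$ is a
measurable minimizer over $\Theta$ of $d(\Psi_\theta,\hat\Psi_n)$, where
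\[
d(\Psi,\Psi')=\sum_{j,u\in\mathbb N^4}2^{-|j|-|u|}
\,|\Psi(j\Delta,u)-\Psi'(j\Delta,u)|.
\]
Convergence of models means locally uniform convergence of $a$, $b$ and
$x\mapsto\bar\nu(x,\cdot)$, the last in the bounded Lipschitz metric,
together with weak convergence of $\pi_0$. The next assumption is needed
only for estimation.

\begin{ass}\label{a4}
The set $\Theta$ is compact. Its members share the constant $C_0$ and are
all of type (A) or all of type (B). Under the true model
$\theta_0\in\Theta$, the process $X$ is stationary and mixing.
\end{ass}

\begin{remark}
The set $\Theta$ may be infinite-dimensional in every component. For
example, fix $C$ and take $a\ge1/C$, $a(0)+|b(0)|\le C$ and
$\nu(x,dy)=k(x,y)dy$ with $k\le Ce^{-|y-x|}$, where $a$, $b$ and $k$ are
$C$-Lipschitz and $\pi_0$ has mean at most $C$. This set is compact by
the Arzel\`a--Ascoli and Prokhorov theorems.
\end{remark}

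\section{Identification and Large Sample Properties}

\begin{theorem}\label{thm1}
Let $\theta$ and $\tilde\theta$ be any two models, and let
$\mathcal T\subset(0,\infty)$ be unbounded. Suppose that
$(Y_{s_1},Y_{s_2},Y_{s_3},Y_{s_4})$ has the same law under both models
whenever $s_1<s_2<s_3<s_4$ belong to $\mathcal T$. Then
$\theta=\tilde\theta$.

In particular, for every $\Delta>0$, the law of $(Y_{i\Delta})_{i\ge1}$
determines $\mu(x)$, $\sigma^2(x)$ and $\nu(x,\cdot)$ for all $x\ge0$.
\end{theorem}

\begin{theorem}\label{thm2}
If Assumptions \ref{a1}--\ref{a4} hold, then for every fixed $\Delta>0$
the estimator $\hat\theta_n$ exists, and $\hat\theta_n\to\theta_0$ almost
surely as $n\to\infty$.
\end{theorem}

\begin{remark}
Suppose in addition that $\int|y-x|^3\nu(x,dy)$ is locally bounded,
uniformly over $\Theta$. By uniform integrability,
\[
\hat\mu_n(x)=\hat b_n(x)+\int(y-x)\hat\nu_n(x,dy),\quad
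\hat M_n(x)=2\hat a_n(x)+\int(y-x)^2\hat\nu_n(x,dy)
\]
then converge locally uniformly, almost surely, to the two functions
estimated in \cite{sw}. Unlike there, $\Delta$ does not shrink, and the
diffusive and jump parts of $M$ are recovered separately. The function
$c$ itself cannot be identified by any data, since the law of $X$
depends on it only through $\nu$.
\end{remark}

\begin{remark}
The integral need not be observed exactly. Let $Z_t=W'_{Y_t}$ be a
log-price, where $W'$ is an independent Brownian motion. Four
consecutive returns have characteristic function
$v\mapsto\Psi_\theta(t,(v_l^2/2)_l)$. Similarly, the counts of a Cox
process with intensity $X$ have generating function
$v\mapsto\Psi_\theta(t,(1-v_l)_l)$. By Theorem \ref{thm1}, either kind of
data identifies $\theta$ at any sampling frequency.
\end{remark}

\section{Comparison with Direct Observations}

Take a model without jumps whose coefficients are smooth on $(1,2)$, for
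instance a Cox--Ingersoll--Ross process satisfying Feller's condition.
Choose $e_1,e_2\in C_c^\infty(1,2)$ with integral zero and orthonormal
in $L^2(dx)$. Define
\[
Pf=e_1\langle e_1,f\rangle+e_2\langle e_2,f\rangle,\quad
Sf=e_1\langle e_2,f\rangle-e_2\langle e_1,f\rangle,\quad
\Pi f=\int_1^2f\,dx,
\]
and, for $j=0,1$,
\begin{equation}\label{alias}
L^{(j)}=(I-P)L_0(I-P)+\Lambda(\Pi-I)+\frac{2\pi j}{\Delta}S .
\end{equation}
As in the finite-state examples, the two operators differ by a rotation
that completes one turn in each sampling interval.

\begin{theorem}\label{thm3}
For every $\Delta>0$ and all large $\Lambda$, the operators
(\ref{alias}) generate two stationary models with the same $a$ and $b$,
the same constant jump intensity $\Lambda$, and different jump kernels.
The sequence $(X_{i\Delta})_{i\ge0}$ has the same law under both.
\end{theorem}

No test based on $(X_{i\Delta})$ can distinguish these two models, while
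the estimator of Theorem \ref{thm2} distinguishes them from
$(Y_{i\Delta})$. In particular, Theorem \ref{thm1} cannot be reduced to
recovering the law of $(X_{i\Delta})$.

\section{Conclusion}

For the nonnegative second-order jump-diffusions considered here, high
frequency sampling is needed neither for identification nor for
consistent estimation. Integrated data determine the drift, the
volatility and the jump kernel even when direct data do not.

The results have limits. The proof uses the lower bound on the state
space, the diffusion component and the finite variation of the jumps. It
does not cover processes on the whole line, or a volatility that
vanishes linearly at the origin. We give no rate of convergence and have
not studied the estimator numerically.

\section{Proofs}

\subsection{Consequences of Assumptions \ref{a1}--\ref{a3}}

Functions may be complex valued. We write $\|\cdot\|$ for the supremum
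norm and $C_b$ for the bounded continuous functions on $[0,\infty)$.

\emph{Jumps.} Since $\bar\nu(x,\{x\})=0$, Dini's theorem gives
$\sup_{x\le k}\bar\nu(x,[x-\eta,x+\eta])\to0$ as $\eta\to0$. Hence, for
bounded and locally Lipschitz $f$, the function $Jf$ is continuous, and
for every $\varepsilon>0$
\begin{equation}\label{J0}
\sup_{[0,k]}|Jf|\le\varepsilon\operatorname{Lip}_{[0,k+1]}(f)+C_{k,\varepsilon}\|f\|.
\end{equation}

\emph{Domain.} Put $p(x)=\exp\int_1^xb/a$, so that $L_0f=(a/p)(pf')'$.
For continuous $s$, let
\[
Gs(x)=\frac1{p(x)}\int_0^x\frac{p\,s}{a}\,dy .
\]
In case (B) we have $p(0+)=0$ and $p/a=p'/b$ near $0$, so
$Gs(0+)=s(0)/b(0)$. In both cases $Gs$ is continuous, and
$|Gs(x)|\le C_k\sup_{[0,x]}|s|$ for $x\le k$. Let $\mathcal D$ consist of
the bounded $f$ with $f'=Gs$ for some continuous $s$. Then $L_0f=s$ and
$pf'$ vanishes at $0$.

In case (A), $\mathcal D=\mathcal C$. In case (B),
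$\mathcal D\supset\mathcal C$, and each $f\in\mathcal D$ has
$af''=s-bf'\to0$ at $0$. Let $\chi_\eta$ increase continuously from $0$
on $[0,\eta/2]$ to $1$ on $[\eta,\infty)$. Define $f_\eta\in\mathcal C$ by
$f_\eta''=\chi_\eta f''$ and $f_\eta=f$ on $[\eta,\infty)$. By the second
mean value theorem $f_\eta'\to f'$ uniformly. Hence $f_\eta\to f$
uniformly and $Lf_\eta\to Lf$ locally uniformly. The martingale property
therefore extends to $\mathcal D$. For $f\in\mathcal D$, $u\ge0$ and
$\zeta\in\mathbb C$, the process
\begin{equation}\label{FK}
e^{\zeta t-uY_t}f(X_t)-\int_0^te^{\zeta r-uY_r}\,\big[(L-ux+\zeta)f\big](X_r)\,dr
\end{equation}
is thus a local martingale.

\emph{Moments.} Fix $V\in C^2$ with $V(0)=1$, $V'(0)=0$, $0\le V'\le1$,
and $V'=1$ on $[1,\infty)$. Then $V\ge x\vee1$ and $LV\le C_1V$, where
$C_1>0$ depends only on $C_0$ and $\sup_{[0,1]}a$. The same inequality
holds for smooth concave truncations of $V$. Hence $e^{-C_1t}V(X_t)$ is a
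supermartingale, and
\begin{equation}\label{mom}
E_\theta X_t\le(1+C_0)e^{C_1t},\qquad
P_x\Big(\sup_{r\le t}X_r\ge k\Big)\le e^{C_1t}V(x)/k .
\end{equation}

\subsection{Some Technical Lemmas with Proofs}

\begin{lemma}\label{l1}
For $u\ge0$, $\alpha>0$ and $g\in C_b$, the equation $(\alpha+ux-L)f=g$
has exactly one solution in $\mathcal D$, namely
\[
f(x)=U_\alpha^ug(x):=E_x\int_0^\infty e^{-\alpha t-uY_t}g(X_t)\,dt .
\]
If $u>0$, the operator $U_\alpha^u$ is compact on $C_b$. If $g\ge0$ and
$g\not\equiv0$, then $f>0$ everywhere.
\end{lemma}

\begin{proof}
We may take $g$ real. First work on $[0,n]$, extending functions by a
constant beyond $n$. For $(f_0,s)\in\mathbb R\times C[0,n]$, put
$f=f_0+\int_0^xGs$. By (\ref{J0}) and the Arzel\`a--Ascoli theorem, the
map
\[
(f_0,s)\mapsto\big(f'(n),\ s+Jf-(\alpha+ux)f\big)
\]
is the identity plus a compact operator. If $f'(n)=0$, then $Lf\le0$ at
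any maximum point of $f$. (At $0$, note that $s(0)>0$ would make $f$
strictly increasing near $0$.) So the map is injective, hence bijective.
We obtain solutions $f_n$ on $[0,n]$ with $f_n'(n)=0$ and
$\|f_n\|\le\|g\|/\alpha$.

Let $\chi(x)=(k+1-x)^+\wedge1$ and $n\ge k+2$. We have
$|\chi Jf_n-J(\chi f_n)|\le C\|f_n\|$ on $[0,k+1]$. As $\chi$ is
nonincreasing, the bound on $G$ and (\ref{J0}) give
\[
\|\chi f_n'\|\le C\|\chi L_0f_n\|\le\tfrac12\|\chi f_n'\|+C\|g\|.
\]
Thus $\sup_{[0,k]}|f_n'|\le C\|g\|$, uniformly in $n$. A subsequence
converges locally uniformly to some $f$. Dominated convergence in
$f_n'=G((\alpha+ux)f_n-g-Jf_n)$ shows that $f\in\mathcal D$ and that $f$
solves the equation. For any solution in $\mathcal D$, the local
martingale (\ref{FK}) with $\zeta=-\alpha$ is bounded, which gives
$f=U_\alpha^ug$.

For $u>0$, stopping (\ref{FK}) on entering $[0,k]$ gives
$\|f\|\le\sup_{[0,k]}|f|+\|g\|/(uk)$. Together with the local bound on
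$f'$, this proves compactness.

Finally let $g\ge0$, $g\not\equiv0$, and suppose that $Z=\{f=0\}$ is
nonempty. Since $e^{-\alpha t-uY_t}f(X_t)$ is a nonnegative
supermartingale, the process started in $Z$ stays in $Z$. As
$f\not\equiv0$, some $x_0\in Z$ is an endpoint of an interval outside
$Z$. We construct $\phi\in\mathcal C$ with $\phi\le0$ on $Z$,
$\phi(x_0)=0$ and $L\phi(x_0)>0$, which contradicts Dynkin's formula
under $P_{x_0}$. If $x_0=0$, take $\phi\ge0$ with small support, equal
near $0$ to $x^2$ in case (A) and to $x$ in case (B). If $x_0>0$, take
$\psi\in C_c^2(-1,1)$ with $\psi\le0$ on $(-1,0]$ and $\psi(t)=t+t^2$ near
$0$. Put $\phi(x)=\eta\psi(\pm(x-x_0)/\eta)$, with the sign pointing into
the interval. Then $L\phi(x_0)=2a(x_0)/\eta+O(1)>0$ for small $\eta$.
\end{proof}

\emph{Notation for Lemmas \ref{l2} and \ref{l3}.} Fix $K\ge1$. Let
$\lambda$ be real with $|\lambda|\le Ku$, and put $Q(x)=\lambda-ux$.
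Constants $C$ and terms $o(1)$, which refer to $u\to\infty$, depend only
on the model and on $K$. In case (A) put $\delta=\gamma=0$. In both cases
put $\ell=\delta/2$. Define
\[
dz=\frac{dx}{\sqrt a},\qquad \partial=\sqrt a\,\frac d{dx},\qquad
\beta=\frac{b-a'/2}{\sqrt a},\qquad m=\frac p{\sqrt a}.
\]
Then $L_0=\partial^2+\beta\partial=m^{-1}\partial\, m\,\partial$ almost
everywhere, and $\partial m=\beta m$. By Fubini's theorem,
\[
\int_{K+2}^{K+3}\!dR\int_0^R\nu(x,(R,\infty))\,dz
\le\int_0^{K+3}\bar\nu(x,[0,\infty))\,dz<\infty .
\]
So we can fix $R\in[K+2,K+3]$ such that
$\omega(x)=1+\nu(x,(R,\infty))$ has $\int_0^R\omega\,dz<\infty$. The
function $\omega$ is bounded on $[0,\delta]$.

On $[\ell,R]$ the functions $\beta$, $a^{\pm1}$ and $m^{\pm1}$ are
bounded, and on $(0,\delta]$ we have $\beta\ge0$. Consequently
\begin{equation}\label{mono}
\beta^-\le Cm\le C,\qquad m(x)\le Cm(y)\quad(0<x\le y\le R).
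\end{equation}
A subinterval of $[0,R]$ of length $\eta$ has $z$-length at most
$C\eta^{1-\gamma}$, and at most $C\eta$ if it lies in $[\ell,R]$.

A \emph{base point} is $w=0$ in case (A), and any $w\in(0,\delta]$ in
case (B). No jump leads from $[w,\infty)$ to $[0,w)$. Put
\[
\|h\|_w=\sup_{[w,\infty)}|h|,\quad D_w(h)=\sup_{[w,R]}|\partial h|,\quad
N_w(h)=D_w(h)+\Big(u\int_w^R|h|^2dx\Big)^{1/2}.
\]
For $h\in\mathcal D$ and $x\in[w,R]$ we have, uniformly in $w$,
\begin{equation}\label{J1}
|Jh(x)|\le o(1)D_w(h)+C(\log u)\,\omega(x)\,\|h\|_w .
\end{equation}
Indeed, the jumps of size at most $1/\log u$ that land in $[w,R]$ give
the first term. This follows from Dini's theorem as above if
$x\ge\delta$, and from $\gamma_1<1-\gamma$ if $x<\delta$. The other jumps
have total rate at most $C\log u+\omega(x)$.

\begin{lemma}\label{l2}
Let $w$ be a base point, let $h\in C^2[w,R]$ be real, and put
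$s=L_0h+Qh$. For large $u$ the following hold.

(i) $\sup_{[w,R]}|h|\le Cu^{-(1-\gamma)/3}N_w(h)$. If $w\ge\ell$, the
exponent can be replaced by $-1/3$.

(ii) $N_w(h)\le CB$, where
\[
B=|\partial h(w)|+\sqrt{Q(w)^+}\,|h(w)|+\sqrt u\,|h(R)|+\int_w^R|s|\,dz .
\]

(iii) In case (A), if $h'(0)=0$, then $B\le CB'$, where
\[
B'=\Big(u\int_0^Rh^2dx\Big)^{1/2}+\sqrt u\,|h(R)|+\int_0^R|s|\,dz .
\]
\end{lemma}

\begin{proof}
Write $N=N_w(h)$. Every subinterval of $[w,R]$ of length $u^{-1/3}$
contains a point where $|h|\le u^{-1/3}N$. The oscillation of $h$ on it
is at most $N$ times its $z$-length. This proves (i).

For (ii), the energy $\mathcal W=(\partial h)^2+Qh^2$ satisfies
\begin{equation}\label{energy}
d\mathcal W=\big(2s\,\partial h-2\beta(\partial h)^2\big)dz-uh^2dx .
\end{equation}
Let $x_*=\max(w,\lambda/u)\le K$. On $[w,x_*)$ we have $Q>0$, so
$d\mathcal W\le(C\mathcal W+2|s|\sqrt{\mathcal W})dz$. Gronwall's
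inequality gives
\begin{equation}\label{left}
|\partial h|\le CB\quad\text{on }[w,x_*],
\end{equation}
which is trivial if $x_*=w$. On $[x_*,R]$ we have $Q\le0$. Integration
by parts and (i) give
\begin{equation}\label{right}
\int_{x_*}^Rm(\partial h)^2dz\le\big[mh\,\partial h\big]_{x_*}^R-\int_{x_*}^Rmhs\,dz
\le o(1)N(N+B).
\end{equation}
Put $\mathcal E=B^2+NB+o(1)N^2$. By (\ref{mono}), (\ref{left}) and
(\ref{right}), the positive part of the $dz$ term in (\ref{energy}) has
integral at most $C\mathcal E$. Also $\mathcal W(w)\le B^2$ and
$\mathcal W(R)\ge-CB^2$. Integrating (\ref{energy}) from either end, we
obtain
\begin{equation}\label{Wb}
\sup_{[w,R]}|\mathcal W|+u\int_w^Rh^2dx\le C\mathcal E .
\end{equation}

It remains to bound $(\partial h)^2=\mathcal W+|Q|h^2$ on $[x_*,R]$. Let
$|Q|h^2$ attain its maximum there at $y$. If $y=R$ or the maximum is
zero, it is at most $CB^2$. Otherwise its right derivative at $y$ is
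nonpositive, which forces $hh'<0$ at $y$. Changing sign if necessary,
assume $h(y)<0<h'(y)$. Let $y'\ge x_*$ be the least point such that
$h'>0$ on $(y',y]$. Either $h'(y')=0$ or $y'=x_*$, so
$\partial h(y')\le CB$. On $[y',y]$ we have $h<0$, and therefore
$\partial(m\,\partial h)=m(s+|Q|h)\le ms$. By (\ref{mono}) it follows that
$\partial h(y)\le CB$. Hence
$|Q|h^2=(\partial h)^2-\mathcal W\le C\mathcal E$ at $y$. Altogether
$N^2\le C\mathcal E$, which gives (ii).

For (iii) we may assume $\lambda>0$. By (ii) and (\ref{right}),
$\int_{x_*}^R(\partial h)^2dz\le o(1)B^2$. So some $y\in[x_*,R]$ has
$\mathcal W(y)\le o(1)B^2$. Now $\beta$ is bounded, and integrating
(\ref{energy}) over $[x_*,y]$ gives
\[
\mathcal W(x_*)\le o(1)B^2+C(BB'+B'^2).
\]
On $[0,x_*]$ we have $-d\mathcal W\le(C\mathcal W+2N|s|)dz+uh^2dx$. By
Gronwall's inequality, $\mathcal W(0)$ satisfies a bound of the same
form. Since $B\le\sqrt{\mathcal W(0)}+B'$, (iii) follows.
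\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{l3}
For each $K\ge1$ there are $u_0$ and a function $\Gamma\ge1$ with
$\log\Gamma(u)=o(u)$ such that the following holds. If $u\ge u_0$,
$|\lambda|\le Ku$, $\tau\in\mathbb R\setminus\{0\}$, $f\in\mathcal D$ and
$g=(L-ux+\lambda+i\tau)f$ is bounded, then
\[
\|f\|\le\Gamma(u)\big(|\tau|+|\tau|^{-1}\big)\|g\| .
\]
\end{lemma}

\begin{proof}
Put $\kappa=u+|\tau|$ and $\|f\|_*^2=\int_0^R|f|^2m\,dz$.

\emph{Step 1: the region beyond $R$.} Let $h\in\mathcal D$ and
$\Re\zeta=\lambda$, and suppose that $s=(L-ux+\zeta)h$ is bounded. For
every base point $w$,
\begin{equation}\label{ext}
\|h\|_w\le\sup_{[w,R]}|h|+\frac{\|s\|_\ell}u,\qquad
|h(R)|\le\frac Cu\big(\|h\|_w+\|s\|_\ell\big).
\end{equation}
Indeed, $|e^{\zeta t-uY_t}|\le e^{-ut}$ as long as $X$ stays above $K+1$,
and no jump from there lands below $w$. For the first bound, stop
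(\ref{FK}) on entering $[0,R]$. For the second, start at $R$, stop at the
exit time $T$ from $(R-1,R+1)$, and use $E_Re^{-uT}\le C/u$. This last
inequality is Dynkin's formula for $e^{-ut}\phi(X_t)$, where
$\phi\in\mathcal C$ is nonnegative, vanishes at $R$ and equals $1$
outside $(R-1,R+1)$.

\emph{Step 2: a rough bound.} Let $r\le\kappa^{-1/2}$ satisfy
$r|\beta|\le\frac12$ on $[w,R]$. Let $I\subset[w,R]$ have $z$-length $r$.
Averaging $\partial f$ against a bump function gives
$\sup_I|\partial f|\le Cr^{-2}\int_I|f|dz+\int_I|\partial^2f|dz$. Insert
$\partial^2f=g-Jf-\beta\partial f-(Q+i\tau)f$ and use
$|Q+i\tau|\le Cr^{-2}$. This yields
\begin{equation}\label{loc}
\sup_I\Big(|\partial f|+\frac{|f|}r\Big)
\le Cr^{-3/2}\Big(\int_I|f|^2dz\Big)^{1/2}+C\int_I|g-Jf|\,dz .
\end{equation}
Take the supremum over $I$ and apply (\ref{mono}), (\ref{J1}) and
(\ref{ext}). The jump term is absorbed because $1/r\ge\sqrt u$. We get
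\begin{equation}\label{rough}
D_w(f)+\frac{\|f\|_w}r\le Cr^{-3/2}m(w)^{-1/2}\|f\|_*+C\frac{\|g\|}r .
\end{equation}

We claim that, for large $u$,
\begin{equation}\label{claim}
\|f\|_*\le u\|g\|/\min(1,|\tau|).
\end{equation}
If this fails, normalize so that $\|f\|_*=1$ and
$\|g\|\le\min(1,|\tau|)/u$. Steps 3 and 4 derive a contradiction. By
(\ref{rough}) with $w=\ell$ and $r=\kappa^{-1/2}$,
\begin{equation}\label{rough2}
D_\ell(f)\le C\kappa^{3/4},\qquad\|f\|_\ell\le C\kappa^{1/4}.
\end{equation}

\emph{Step 3: real components of $f$.} Let $h=\Im(e^{i\vartheta}f)$ with
$\vartheta$ real. Then
\[
(L+Q)h=\Im(e^{i\vartheta}g)-\tau\Re(e^{i\vartheta}f).
\]
For a base point $w$, write $\tilde N=N_w(h)+|\tau|$. We have
\begin{equation}\label{hb}
\|h\|_w\le Cu^{-(1-\gamma)/3}\tilde N,\qquad|h(R)|\le Cu^{-3/4}\tilde N,
\end{equation}
with exponent $-1/3$ in the first bound if $w\ge\ell$. For $|\tau|\le u$,
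this follows from Lemma \ref{l2}(i) and (\ref{ext}), since
$\|(L+Q)h\|_\ell\le Cu^{1/4}|\tau|$ by (\ref{rough2}). For $|\tau|>u$,
replace (\ref{ext}) by the bound $|h|\le\|f\|_\ell\le Cu^{-3/4}|\tau|$ on
$[R,\infty)$.

By (\ref{J1}) and (\ref{hb}),
\begin{equation}\label{J2}
|Jh|\le o(1)\,\omega\,\tilde N\quad\text{on }[w,R].
\end{equation}
By (\ref{mono}), $\int_w^R|f|dz\le Cm(w)^{-1/2}$. Apply Lemma
\ref{l2}(ii) and absorb the terms $o(1)\tilde N$. This gives
\begin{equation}\label{Nb}
\tilde N\le C\Big(|\partial h(w)|+\sqrt{Q(w)^+}\,|h(w)|+|\tau|\,m(w)^{-1/2}\Big).
\end{equation}
In case (A), Lemma \ref{l2}(iii) gives
$\sqrt{\lambda^+}|h(0)|\le C(\sqrt u+|\tau|)+o(1)\tilde N$. Combining this
with (\ref{Nb}) for all $\vartheta$, we get
\begin{equation}\label{f0}
\sqrt{\lambda^+}\,|f(0)|\le C(\sqrt u+|\tau|).
\end{equation}

\emph{Step 4: the flux.} Let $F=m\Im(\bar f\,\partial f)=p\Im(\bar ff')$
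and $F^*=\sup_{[0,R]}|F|<\infty$. Then $F(0)=0$ and
\[
\partial F=m\Im\big(\bar f(g-Jf)\big)-\tau m|f|^2 .
\]
Integrate first over $[0,R]$ and then over $[0,x]$. Since $\|f\|_*=1$ and
$\|g\|\le|\tau|/u$, we find
\begin{equation}\label{flux}
F^*+|\tau|\le C\Big(|F(R)|+\int_0^Rm\,|\Im(\bar fJf)|\,dz\Big).
\end{equation}
We show that the right side is $o(1)(F^*+|\tau|)$, which is impossible
since $\tau\ne0$.

First consider the integral over $(0,\delta]$, which occurs only in case
(B). If $w\in(0,\delta]$ and $f(w)\neq0$, choose $\vartheta$ with
$e^{i\vartheta}f(w)>0$. At the point $w$ we then have
\[
h=0,\qquad\partial h=F/(m|f|),\qquad\Im(\bar fJf)=|f|\,Jh .
\]
By (\ref{J2}) and (\ref{Nb}),
\[
m\,|\Im(\bar fJf)|\le o(1)\big(F^*+|\tau|\sqrt m\,|f|\big)\quad\text{on }(0,\delta].
\]
By the Cauchy--Schwarz inequality, its $dz$-integral is
$o(1)(F^*+|\tau|)$.

It remains to bound
$\mathcal J=|F(R)|+\int_\delta^R|\Im(\bar fJf)|dz$. By (\ref{ext}) and
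(\ref{rough2}), $|F(R)|\le C\kappa/u$. So for every $w\in[\ell,\delta]$,
(\ref{J1}) gives
\begin{equation}\label{Jc}
\mathcal J\le C\kappa/u+o(1)D_w(f)+C(\log u)\|f\|_w^2 .
\end{equation}
If $|\tau|\ge u$, this is $o(1)|\tau|$ by (\ref{rough2}).

Now let $|\tau|\le u$. We choose $w\in[\ell,\delta]$ and
$v\in\mathbb C^2$ with
\begin{equation}\label{vb}
|v|\le C(\sqrt u+|\tau|).
\end{equation}
In case (A), take $w=0$ and $v=(\sqrt{\lambda^+}f(0),0)$, and use
(\ref{f0}). In case (B), let $r=\kappa^{-1/2}$. The interval
$[\ell,\delta]$ contains at least $1/(Cr)$ disjoint intervals of
$z$-length $r$, and one of them, $I$, has $\int_I|f|^2dz\le Cr$. By
(\ref{J1}) and (\ref{rough2}), $\int_I|g-Jf|dz\le Cu^{1/4}$. Take any
$w\in I$ and $v=(\sqrt uf(w),\partial f(w))$. Then (\ref{loc}) gives
(\ref{vb}).

Write $f=f_1+if_2$ and $v=v_1+iv_2$, with $f_j$ real and
$v_j\in\mathbb R^2$. Multiplying $f$ and $g$ by a constant of modulus
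one, we may assume that the bilinear square $v\cdot v$ is real, that is,
$v_1\perp v_2$. Then
\begin{equation}\label{det}
|v_1||v_2|=|\det(v_1,v_2)|\le C\sqrt u\,F^* .
\end{equation}
Put $n_j=|v_j|+|\tau|$. By (\ref{Nb}) and (\ref{hb}),
\begin{equation}\label{four}
\begin{aligned}
D_w(f_j)&\le Cn_j,&\int_w^R|f_j|\,dz&\le Cu^{-1/2}n_j,\\
\|f_j\|_w&\le Cu^{-1/3}n_j,\qquad&|f_j(R)|&\le Cu^{-3/4}n_j .
\end{aligned}
\end{equation}

If $\sqrt u\le|\tau|\le u$, then $n_j\le C|\tau|$. Hence
$D_w(f)\le C|\tau|$. Using (\ref{four}) for one factor and
(\ref{rough2}) for the other, we also get
$\|f\|_w^2\le Cu^{-1/12}|\tau|$. So (\ref{Jc}) is again $o(1)|\tau|$.

If $|\tau|\le\sqrt u$, then (\ref{vb}) and (\ref{det}) give
$n_1n_2\le C\sqrt u(F^*+|\tau|)$. Now
\[
\Im(\bar fJf)=f_1Jf_2-f_2Jf_1,\qquad F=m(f_1\partial f_2-f_2\partial f_1).
\]
By (\ref{J1}) and (\ref{four}),
\[
\mathcal J\le C\big(u^{-3/4}+o(1)u^{-1/2}+u^{-2/3}\log u\big)n_1n_2
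\le o(1)(F^*+|\tau|).
\]
In every case we contradict (\ref{flux}). This proves (\ref{claim}).

\emph{Step 5: the supremum norm.} In case (A), the lemma follows from
(\ref{claim}) and (\ref{rough}) with $w=0$ and $r=\kappa^{-1/2}$.

In case (B), take $w=c_0/(3Ku)$. On $[w,R]$ we have $|\beta|\le Cu$, so
(\ref{rough}) applies with $r=\kappa^{-2}$. It gives
$\|f\|_w\le C\kappa\,m(w)^{-1/2}\|f\|_*+C\|g\|$. Here
\[
-\log m(w)\le C+C\int_w^1x^{-2\gamma}dx=o(u),
\]
because $\gamma<1$. By (\ref{claim}), $\|f\|_w$ satisfies the required
bound.

To treat $[0,w)$, choose a nondecreasing $\phi\in\mathcal C$ with
$\phi(x)=x$ on $[0,w]$ and $\phi\le2w$. Put $\psi=3w-\phi\in[w,3w]$. Jumps
from $[0,w)$ are upward, so $(L+Ku)\psi\le-c_0+3Kuw=0$ there. Hence the
exit time $T$ from $[0,w)$ has $E_xe^{KuT}\le3$. Stopping (\ref{FK}) at
$T$ gives $\|f\|\le3\|f\|_w+2\|g\|$, which completes the proof.
\end{proof}

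\begin{lemma}\label{l4}
Take two models, finite measures $\rho,\tilde\rho$ on $[0,\infty)$, and
$g,\tilde g\in C_b$. Put
\[
H(t,u)=\int E_x\big[e^{-uY_t}g(X_t)\big]\rho(dx)
-\int\tilde E_x\big[e^{-uY_t}\tilde g(X_t)\big]\tilde\rho(dx).
\]
Suppose that, for every $u>0$, the function $H(\cdot,u)$ has arbitrarily
large zeros and has Lipschitz constant at most $C(u)e^{C_1t}$ on $[0,t]$,
where $C_1>0$ does not depend on $u$. Then $H\equiv0$.
\end{lemma}

\begin{proof}
By Lemma \ref{l1} and the Riesz--Schauder theory,
\[
\mathcal R(\zeta)=U_1^u\big(I-(1+\zeta)U_1^u\big)^{-1}
\]
is meromorphic on $\mathbb C$. At a regular point,
$f=\mathcal R(\zeta)g$ belongs to $\mathcal D$ and solves
$(L-ux+\zeta)f=-g$. If also $\Re\zeta<0$, then (\ref{FK}) gives
$f(x)=E_x\int_0^\infty e^{\zeta t-uY_t}g(X_t)dt$. Therefore
\[
\hat H(\zeta)=\int_0^\infty e^{\zeta t}H(t,u)\,dt,\qquad\Re\zeta<0,
\]
extends meromorphically to $\mathbb C$.

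Fix $K$ and let $u$ be large. Lemma \ref{l3}, applied to both models,
gives
\begin{equation}\label{Hb}
|\hat H(\lambda+i\tau)|\le\Gamma(u)(|\tau|+|\tau|^{-1}),\qquad|\lambda|\le Ku,
\end{equation}
with $\log\Gamma(u)=o(u)$. In particular, all poles in this strip are
real.

For $\chi\in C_c^\infty(0,\infty)$, let
$\check\chi(\zeta)=\int e^{-\zeta t}\chi(t)dt$. Apply Parseval's formula
on the line $\Re\zeta=-1$, and shift the line to a regular point
$\lambda\in(0,Ku]$. We obtain
\begin{equation}\label{shift}
\int\chi(t)\big(H(t,u)-\Sigma(t)\big)dt
=\frac1{2\pi}\int\check\chi(\lambda+i\tau)\hat H(\lambda+i\tau)\,d\tau .
\end{equation}
Here $\Sigma(t)=\sum_jq_j(t)e^{-\lambda_jt}$ is a finite sum over the
poles $\lambda_j\in[0,\lambda)$, and each $q_j$ is a nonzero polynomial.

First take $\lambda\in[Ku/2,Ku]$, and let $\chi$ be a standard mollifier
supported in $[t,t+\eta]$, with $\eta\le1$. Then
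$|\check\chi(\lambda+i\tau)|\le Ce^{-\lambda t}(1+\eta|\tau|)^{-3}$. With
the Lipschitz bound, this gives
\[
|H(t,u)-\Sigma(t)|\le C(u)\big(\eta e^{C_1t}+\eta^{-2}e^{-\lambda t}\big).
\]
Choose $\eta=e^{-\lambda t/3}$. For large $u$ we have
$\lambda/3-C_1>Ku/7$, so the right side is $o(e^{-Kut/7})$ as
$t\to\infty$. If the smallest pole $\lambda_0$ were at most $Ku/7$, then
$H(t,u)$ would be asymptotic to $q_0(t)e^{-\lambda_0t}$. It would then
have no large zeros. Hence $\hat H$ has no pole with $\Re\zeta\le Ku/7$.

Next take $\lambda=Ku/8$, so that $\Sigma=0$. The function
$((\zeta-\lambda)^2-1)\hat H(\zeta)$ is holomorphic on the square with
vertices $\lambda\pm1\pm i$. By (\ref{Hb}), it is at most $C\Gamma(u)$ in
modulus on the boundary. The maximum principle and (\ref{Hb}) give
$|\hat H(\lambda+i\tau)|\le C\Gamma(u)(1+|\tau|)$ for all $\tau$. Fix
$\chi$ supported in $[t_0,\infty)$, with $t_0>0$. On this line
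$|\check\chi(\zeta)|\le C|\zeta|^{-3}e^{-\lambda t_0}$, so (\ref{shift})
shows that
\[
A(u):=\int\chi(t)H(t,u)\,dt\quad\text{satisfies}\quad
|A(u)|\le C\,\Gamma(u)\,e^{-Kut_0/8}.
\]

As $K$ is arbitrary, $e^{ku}A(u)$ is bounded on $(0,\infty)$ for every
$k$. Since $Y_t\ge0$, the function $A$ extends holomorphically to
$\Re u>0$, continuously up to the boundary, with $|A|\le C_\chi$. Apply
the Phragm\'en--Lindel\"of principle to $e^{ku}A(u)$, first in the two
quadrants and then in the half-plane. It gives
$|e^{ku}A(u)|\le C_\chi$. Letting $k\to\infty$ yields $A\equiv0$. Since
$\chi$ is arbitrary and $H$ is continuous in $t$, we conclude that
$H\equiv0$.
\end{proof}

\subsection{The proof of Theorem \ref{thm1}}

\begin{proof}
Let $(\mathrm S_j)$ be the statement that
$\Psi_\theta(t,u)=\Psi_{\tilde\theta}(t,u)$ for all
$t,u\in(0,\infty)^4$ such that $s_1,\dots,s_j\in\mathcal T$. The
hypothesis is $(\mathrm S_4)$. We show that $(\mathrm S_j)$ implies
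$(\mathrm S_{j-1})$.

Choose $C_1$ so that (\ref{mom}) holds for both models. Fix
$s_1<\dots<s_{j-1}$ in $\mathcal T$, numbers $u_l>0$ for $l\ne j$, and
numbers $\alpha_l>C_1$ for $l>j$. Define
\[
H(t_j,u_j)=\int(\Psi_\theta-\Psi_{\tilde\theta})(t,u)\prod_{l>j}e^{-\alpha_lt_l}dt_l .
\]
By the Markov property, $H$ has the form required in Lemma \ref{l4},
with
\[
\rho(dx)=E_\theta\Big[e^{-\sum_{l<j}u_l(Y_{s_l}-Y_{s_{l-1}})};\,X_{s_{j-1}}\in dx\Big],
\qquad g=U_{\alpha_{j+1}}^{u_{j+1}}\cdots U_{\alpha_4}^{u_4}1,
\]
and likewise for $\tilde\theta$. Here $g\in C_b$ by Lemma \ref{l1}. The
Lipschitz condition follows from (\ref{mom}), because
$E(Y_t-Y_{t'})\le Ce^{C_1t}(t-t')$ for $t'\le t$. By $(\mathrm S_j)$, $H$
vanishes whenever $s_{j-1}+t_j\in\mathcal T$. Thus $H\equiv0$, and
uniqueness of the Laplace transform in the $\alpha_l$ gives
$(\mathrm S_{j-1})$.

By $(\mathrm S_0)$, the vector $(Y_s,Y_{s+\eta},Y_t,Y_{t+\eta})$ has the
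same law under both models whenever $0<s<s+\eta<t$. Letting
$\eta\downarrow0$ in the difference quotients shows that the laws of
$(X_s,X_t)$ agree. By right continuity, this includes $s=0$. Two Markov
processes with the same two-dimensional marginals have the same law. In
particular $\pi_0=\tilde\pi_0$.

Let $\phi$ be bounded, $C^2$ and constant near $0$. Under the common law,
$\int_0^t(L-\tilde L)\phi(X_r)dr$ is a continuous local martingale of
finite variation, so it vanishes. The function
$g=|(L-\tilde L)\phi|\wedge1$ therefore has $\int U_1^0g\,d\pi_0=0$, and
Lemma \ref{l1} gives $g\equiv0$. Fix $x>0$. Functions $\phi$ that vanish
near $x$ show that $\nu(x,\cdot)=\tilde\nu(x,\cdot)$. Prescribing
$\phi'(x)$ and $\phi''(x)$ then gives $b(x)=\tilde b(x)$ and
$a(x)=\tilde a(x)$. The case $x=0$ follows by continuity.
\end{proof}

\subsection{The proof of Theorem \ref{thm2}}

\begin{proof}
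We first show that $\theta\mapsto\Psi_\theta(t,u)$ is continuous on
$\Theta$. Let $\theta_n\to\theta$, with generators $L_n$ and resolvents
$U_{\alpha,n}^u$. For $\phi\in\mathcal C$ we have $L_n\phi\to L\phi$
locally uniformly. Indeed, $(\phi(y)-\phi(x))/(|y-x|\wedge1)$ is bounded
for $x$ in compact sets and continuous off the diagonal, while
$\bar\nu(x,\{x\})=0$.

Suppose $g_n\to g$ boundedly and locally uniformly. Stopping (\ref{FK})
at the exit time $T_k$ from $[0,k)$ gives
\[
|U_{\alpha,n}^ug_n(x)-\phi(x)|\le\frac1\alpha\sup_{[0,k]}|(\alpha+ux-L_n)\phi-g_n|
+\Big(\|\phi\|+\frac{\|g_n\|}\alpha\Big)E_x^ne^{-\alpha T_k}.
\]
By (\ref{mom}), the last expectation tends to $0$ as $k\to\infty$,
uniformly in $n$ and locally uniformly in $x$. For fixed $k$, let $\phi$
approximate $U_\alpha^ug$ as in Section 6.1. It follows that
$U_{\alpha,n}^ug_n\to U_\alpha^ug$ boundedly and locally uniformly.

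The Laplace transform of $\Psi_\theta(\cdot,u)$ is
$\int U_{\alpha_1}^{u_1}\cdots U_{\alpha_4}^{u_4}1\,d\pi_0$, which is
therefore continuous in $\theta$. The functions
$\Psi_{\theta_n}(\cdot,u)$ are bounded and, by (\ref{mom}), locally
equi-Lipschitz. So they converge pointwise to $\Psi_\theta(\cdot,u)$.

The criterion is thus continuous on the compact metric space $\Theta$,
and a measurable minimizer exists. By the ergodic theorem and dominated
convergence, almost surely
\[
d(\Psi_{\hat\theta_n},\Psi_{\theta_0})\le2\,d(\hat\Psi_n,\Psi_{\theta_0})\to0 .
\]
Any limit point $\theta$ of $(\hat\theta_n)$ has
$d(\Psi_\theta,\Psi_{\theta_0})=0$. By the Weierstrass theorem, the
values of a Laplace transform on $\mathbb N^4$ determine the law.
Theorem \ref{thm1} with $\mathcal T=\Delta\mathbb N$ gives
$\theta=\theta_0$.
\end{proof}

\subsection{The proof of Theorem \ref{thm3}}

\begin{proof}
The operator $-PL_0-L_0P+PL_0P+(2\pi j/\Delta)S$ annihilates constants.
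After integration by parts, it is an integral operator with a kernel
$k_j\in C_c^\infty((1,2)^2)$. Hence
\[
L^{(j)}f(x)=L_0f(x)+\int_1^2\big(f(y)-f(x)\big)\big(\Lambda+k_j(x,y)\big)dy .
\]
For $\Lambda\ge2\max_j\sup|k_j|$, these are two different jump kernels of
total mass $\Lambda$, and they satisfy our assumptions. The processes are
obtained by inserting the jumps into the diffusion at Poisson times.

Suppose $g\in C_b$ and $Pg=0$. Let $f\in\mathcal D$ solve
$(\alpha-L^{(0)})f=g$. As $P\Pi=0$, applying $P$ gives
$(\alpha+\Lambda)Pf=0$. Thus $Sf=0$, and $f$ also solves
$(\alpha-L^{(1)})f=g$. By Lemma \ref{l1} and uniqueness of Laplace
transforms, $E_xg(X_t)$ is the same in both models for all $t$.

The function $\varphi=e_1+ie_2$ satisfies
$L^{(j)}\varphi=(-\Lambda+2\pi ij/\Delta)\varphi$. So
$E_x\varphi(X_\Delta)=e^{-\Lambda\Delta}\varphi(x)$ in both models. Since
$\ker P$, $\varphi$ and $\bar\varphi$ span $C_b$, the transition kernels
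over time $\Delta$ coincide.

Finally, each process is reset to the uniform law on $[1,2]$ at rate at
least $\Lambda/2$, whatever its state. By Doeblin's theorem each has a
stationary mixing version, and their common $\Delta$-kernel has only one
invariant law. The two stationary laws therefore agree. This law has a
finite mean for large $\Lambda$, because
$L^{(j)}V\le(C_1-\Lambda)V+\Lambda V(2)$, where $C_1$ is the constant of
the underlying diffusion.
\end{proof}

\end{document}
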